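# The Uniform Error of RUMs Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

## Abstract

A random utility model (RUM) is a distribution over rankings of $n$ items. Given a tournament matrix of head-to-head winning probabilities, one can find in polynomial time a RUM whose *average* error is nearly optimal. We determine the approximability of the *maximum* error. A uniformly random ranking has maximum error at most $1/2$ on every matrix. We prove that, for every $\delta>0$, it is NP-hard to distinguish matrices that some RUM represents *exactly* from matrices on which every RUM has maximum error at least $1/2-\delta$. For slates of any fixed size $j$ we obtain the optimal gap, $0$ versus $1-1/j-\delta$. The same threshold holds for learning a RUM with adaptive queries to slates of all sizes. Finally, for every fixed $k\ge4$, it is NP-complete to decide whether a tournament matrix is represented by a RUM supported on $k$ permutations.

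## 1. Introduction

A RUM describes a population of rational users, each of whom ranks the items and selects the best one on offer. Two basic questions about choice data are whether some RUM explains it, and whether that RUM can be found. For head-to-head contests, the first question is the *binary choice problem*, which goes back to Block & Marschak (1960).

Almanza et al. (2022) answered both questions in polynomial time, up to a small error averaged over all pairs. Such an average allows a model to be completely wrong on a sparse set of contests. They therefore also considered the *uniform error* $\epsilon_\infty(P)$, the smallest maximum error that a RUM can have on the matrix $P$. They showed that their method does not extend to it, because the required separation problem is hard to approximate. It remained possible that another method approximates $\epsilon_\infty(P)$ to within every additive constant.

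We show that no nontrivial approximation is possible. Every matrix has $0\le\epsilon_\infty(P)\le 1/2$, and Theorem 8 proves that it is NP-hard to distinguish

$$\epsilon_\infty(P)=0\qquad\text{from}\qquad\epsilon_\infty(P)\ge 1/2-\delta .$$

**Our approach.** The inapproximability of Maximum Acyclic Subgraph does not by itself give this result. An instance of that problem mentions only some pairs. A tournament matrix must list all of them, and the other entries tend to reveal the solution: the matrix of a single permutation determines that permutation. We need a distribution over good permutations whose entire matrix can be computed exactly by someone who cannot find any of them.

This is a zero-knowledge requirement. We build a probabilistically checkable proof (PCP) in which any $d$ symbols have a known joint law, and whose soundness gap does not depend on $d$. We convert it to a unique game, and then to a ranking problem. The utility of each item is a function of $\ell$ proof symbols, where $\ell$ also does not depend on $d$. Taking $d=2\ell$ makes every head-to-head probability computable.

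**Implications.**

- Even when the input is exactly a RUM, no efficient algorithm finds a RUM whose worst-case guarantee beats a coin flip by a constant, unless $\mathrm P=\mathrm{NP}$.
- Every system of necessary conditions for the binary choice problem whose violations can be efficiently certified accepts matrices that are almost as far from RUMs as possible, unless $\mathrm{NP}=\mathrm{coNP}$.
- Adaptive experiments on larger slates do not help, unless $\mathrm{NP}=\mathrm{RP}$.

A separate, elementary reduction answers the question of Almanza et al. (2022) on exact representation with support size $k$, for every $k\ge4$.

Section 2 discusses earlier work and Section 3 states the tools we use. Sections 4 and 5 give the two constructions, which Section 6 combines. Section 7 treats learning, Section 8 treats small supports, and Section 9 concludes.

## 2. Related work

The matrices represented by RUMs form the linear ordering polytope; Fishburn (1992) surveys the search for its inequalities. Exact membership is NP-hard by the equivalence of membership and optimization; see Chang et al. (2026) for a recent proof. That argument needs very precise membership tests, and we know of no earlier hardness result for $\epsilon_\infty$ with a constant additive gap. Chierichetti et al. (2023) extended the average-error algorithm to slates of any constant size.

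Guruswami et al. (2011) proved that ordering problems are approximation resistant under the Unique Games Conjecture (Khot, 2002). Our Lemma 7 is a form of their theorem. We give a short direct proof, using a multiscale step distribution in the spirit of Charikar et al. (2007). The conjecture was recently proved in a preprint of OpenAI (2026), whose reduction we use.

Zero-knowledge PCPs originate with Dwork et al. (1992) and Kilian et al. (1997). Gur et al. (2024) constructed them with constant query complexity, and showed that locally computable transformations preserve zero knowledge. The idea of deriving hardness of a marginal problem from locally simulatable proofs appears in Broadbent & Grilo (2019), for quantum marginals at inverse-polynomial precision. We use both ideas. To obtain exact probabilities deterministically, we give our own PCP. It combines bivariate secret sharing (Ben-Or et al., 1988) with a row–column test (Arora & Safra, 1998; Polishchuk & Spielman, 1994).

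Representations by few rankings have been studied for partial orders (Yannakakis, 1982) and majority digraphs (Bachmeier et al., 2019). Those problems do not prescribe the exact frequency of every pair.

## 3. Preliminaries

### 3.1. RUMs and uniform error

A *slate* is a nonempty subset of $[n]$. For a RUM $D$, let $D_S(i)$ be the probability that $i$ is the highest item of the slate $S$ in a permutation drawn from $D$. A *$k$-profile* $P$ gives a distribution $P_S$ on every slate $S$ with $2\le|S|\le k$. A $2$-profile is a tournament matrix. The RUM $D$ *represents* $P$ if $D_S=P_S$ for all these slates.

**Definition 1 (Uniform error).** *Let*
$$\mathrm{err}_j(P,D)=\max_{|S|=j}\ \max_{i\in S}|P_S(i)-D_S(i)|,\qquad \epsilon_\infty(P)=\min_D\mathrm{err}_2(P,D).$$

The uniform RUM has $\mathrm{err}_j\le1-1/j$ on every profile.

### 3.2. Constraint systems and local reductions

A *constraint system* $I$ has variables over a fixed finite alphabet and a rational probability distribution on constraints. The *value* $\mathrm{val}(I,x)$ of an assignment $x$ is the probability that it satisfies a random constraint, and $\mathrm{val}(I)=\max_x\mathrm{val}(I,x)$.

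In *3LIN*, each constraint is an equation over $\mathbb F_2$ on three distinct variables. In a *projection game*, the variables form two sides $U$ and $V$, and a constraint $(u,v,\sigma)$ asks that the labeling $\lambda$ satisfy $\lambda(v)=\sigma(\lambda(u))$. In a *unique game*, every $\sigma$ is a permutation of the label set $[R]$.

**Definition 2 (Local reduction).** *An $\ell$-local reduction from gap $(c,s)$ to gap $(c',s')$ is a deterministic polynomial-time algorithm that maps a system $I$ to a system $I'$ and a map $\Phi$ on assignments, such that:*

1. *each coordinate of $\Phi(x)$ is an explicitly given function of at most $\ell$ coordinates of $x$;*
2. *$\mathrm{val}(I,x)\ge c$ implies $\mathrm{val}(I',\Phi(x))\ge c'$;*
3. *$\mathrm{val}(I)\le s$ implies $\mathrm{val}(I')\le s'$.*

Local reductions compose, and their localities multiply. We use three known reductions.

**Theorem 3.**

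*(i) (Rao, 2011; Dinur & Steurer, 2014.) For all $\gamma,s>0$ there is an $\ell$ such that, over every fixed alphabet, projection games with gap $(1,1-\gamma)$ reduce $\ell$-locally to projection games with gap $(1,s)$.*

*(ii) (Håstad, 2001.) For every $\xi>0$ there is an $s>0$ such that, over every fixed alphabet, projection games with gap $(1,s)$ reduce $1$-locally to 3LIN with gap $(1-\xi,1/2+\xi)$.*

*(iii) (OpenAI, 2026.) For all $\varepsilon,s>0$ there are $\xi>0$ and $\ell$ such that 3LIN with gap $(1-\xi,1/2+\xi)$ reduces $\ell$-locally to unique games with gap $(1-\varepsilon,s)$.*

The main theorems of these papers do not mention locality. It is a property of the labelings in their completeness proofs, which we recall in the Supplementary Material. In particular, Sections 6 and 7 use the construction of OpenAI (2026), and not only the statement of the Unique Games Theorem.

**Corollary 4.** *For all $r$ and $\gamma,\varepsilon,s>0$ there is an $\ell$ such that, over every fixed alphabet, systems of arity at most $r$ with gap $(1,1-\gamma)$ reduce $\ell$-locally to unique games with gap $(1-\varepsilon,s)$.*

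*Proof.* If some constraint cannot be satisfied, output a fixed game of value at most $s$. Otherwise, form the projection game that compares a satisfying assignment of a random constraint with the value of a random one of its variables. This is an $r$-local reduction to gap $(1,1-\gamma/r)$. Now apply the three parts of Theorem 3. None of the localities depends on the initial alphabet. □

### 3.3. Influences

For $g:\mathbb Z_L^R\to\mathbb R$, let $\hat g(a)$ denote its Fourier coefficients under the uniform measure, and let $|a|$ be the number of nonzero coordinates of $a$. Given a cutoff $K$, define the seminorm
$$|g|_r=\Big(\sum_{a_r\ne0,\ |a|\le K}|\hat g(a)|^2\Big)^{1/2}.$$
Then $|g|_r\le\|g\|_2$ and $\sum_r|g|_r^2\le K\|g\|_2^2$. The noise operator $N_\eta$ resamples each coordinate independently with probability $\eta$. It multiplies $\hat g(a)$ by $(1-\eta)^{|a|}$.

**Theorem 5 (Mossel et al., 2010, Theorem 4.4).** *For all $\eta\in(0,1)$, $\zeta>0$ and $L\ge2$ there are $K$ and $\tau\in(0,1)$, independent of $R$, such that every $g:\mathbb Z_L^R\to[0,1]$ with $\max_r|g|_r\le\tau$ satisfies*
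$$\|N_\eta g\|_2^2\le(\mathbb E g)^{1+\eta/2}+\zeta .$$

Their bound is $\zeta$ plus the Gaussian stability, at correlation $\rho=(1-\eta)^2$, of a half-line of measure $\mathbb Eg$. By Gaussian hypercontractivity this stability is at most $(\mathbb Eg)^{2/(1+\rho)}$, and $2/(1+\rho)\ge1+\eta/2$.

## 4. Proofs with Known Marginals

In this section we construct the PCP. It is essential that $\gamma$ is chosen before $d$.

**Lemma 6.** *There is a $\gamma>0$ such that, for every $d\ge1$, there are a finite alphabet $\Sigma$ and a deterministic polynomial-time algorithm with the following behavior. Given a 3-CNF formula $\varphi$, it outputs a system $I$ of arity at most $4$ over $\Sigma$ and, for every set $T$ of at most $d$ variables, a distribution $\omega_T$ on $\Sigma^T$.*

*(a) If $\varphi$ is satisfiable, there is a random assignment that always satisfies all of $I$ and whose restriction to each $T$ has law $\omega_T$.*

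*(b) If $\varphi$ is unsatisfiable, then $\mathrm{val}(I)\le1-\gamma$.*

*Proof.* By the PCP theorem (Arora & Safra, 1998; Arora et al., 1998), we may assume that, if $\varphi$ is unsatisfiable, every assignment violates at least a $\gamma_0$ fraction of its clauses, where $\gamma_0>0$ is absolute. Set $\gamma=\gamma_0/160$ and $m=3d$. Fix a finite field $\mathbb F$ whose set $\mathbb F^*$ of nonzero elements has size $q\ge m2^{m+4}$. Let $\Sigma$ be the set of univariate polynomials over $\mathbb F$ of degree at most $m$.

An *object* is a variable or a clause of $\varphi$. For each object $o$ and each $\alpha\in\mathbb F^*$, the system $I$ has two variables, $\mathrm{row}_{o,\alpha}$ and $\mathrm{col}_{o,\alpha}$. To draw a constraint, pick a uniform clause $C=\bigvee_{i=1}^3(x_i=b_i)$, where $b_i\in\{0,1\}$, and independent uniform $\alpha,\beta\in\mathbb F^*$. Then pick one of the following five tests uniformly:
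$$\mathrm{row}_{o,\alpha}(\beta)=\mathrm{col}_{o,\beta}(\alpha)\qquad(o=C,x_1,x_2,x_3),\tag{1}$$
$$\alpha\cdot\mathrm{row}_{C,\alpha}(0)=\prod_{i=1}^3\big(\mathrm{row}_{x_i,\alpha}(0)-b_i\big).\tag{2}$$

*The random assignment.* Fix a satisfying assignment of $\varphi$. Independently for each variable $x$, let $p_x$ be a uniform polynomial of degree at most $d$ whose constant term is the value of $x$. For each clause, let
$$p_C(X)=\frac1X\prod_{i=1}^3(p_{x_i}(X)-b_i).$$
The product vanishes at $0$ because $C$ is satisfied, so $p_C$ is a polynomial of degree at most $m$.

Given these polynomials, independently choose each $F_o(X,Y)$ uniformly among the polynomials of individual degrees at most $m$ with $F_o(X,0)=p_o(X)$. Set $\mathrm{row}_{o,\alpha}=F_o(\alpha,\cdot)$ and $\mathrm{col}_{o,\beta}=F_o(\cdot,\beta)$. All constraints hold.

*The marginals.* Let $A,B\subseteq\mathbb F^*$ be the sets of row and column indices occurring in $T$. Both have size at most $d$.

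Given $p_o$, the joint law of the rows of $F_o$ in $A$ and its columns in $B$ depends only on $p_o|_A$. Indeed, if $p$ and $p'$ have degree at most $m$ and agree on $A$, then adding
$$(p'(X)-p(X))\prod_{\beta\in B}(1-Y/\beta)$$
is a bijection from the extensions of $p$ to those of $p'$. It preserves all these rows and columns.

Since $0\notin A$ and $|A|\le d$, the vectors $p_x|_A$ are independent and uniform, whatever the satisfying assignment. They determine every $p_C|_A$.

We can therefore define $\omega_T$ without knowing an assignment. Draw uniform values on $A$ for the at most $3d$ relevant variables of $\varphi$, and compute the values on $A$ for the relevant clauses. For each object, take any interpolating polynomial of degree at most $m$ and a uniform extension of it. This experiment uses a constant number of field elements, so its law can be computed exactly by enumeration. This proves (a).

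*Soundness.* Fix any assignment to $I$, and consider an object $o$ for which (1) fails with probability at most $1/32$. Call a row *good* if it agrees with at least $3q/4$ columns. At most $q/8$ rows are not good. We claim that some $Q_o(X,Y)$ of individual degrees at most $m$ satisfies $\mathrm{row}_{o,\alpha}=Q_o(\alpha,\cdot)$ for every good row.

A good row agrees with all of $m+1$ random distinct columns with probability at least $2^{-m-1}$. Hence some $m+1$ columns agree with every row in a set $J$ of at least $q/2^{m+2}$ good rows. Let $Q_o$ interpolate these columns. Each row in $J$ equals the corresponding row of $Q_o$. Consequently, each column that agrees with more than $m$ rows of $J$ equals the corresponding column of $Q_o$.

If there are $q'$ such columns, counting agreements gives $\frac34q|J|\le q'|J|+mq$. Thus $q'\ge\frac34q-m2^{m+2}\ge q/2$. Every good row therefore agrees with $Q_o$ at $q/4>m$ points or more, which proves the claim.

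Now suppose that the assignment has value greater than $1-\gamma$. Then more than a $1-160\gamma=1-\gamma_0$ fraction of clauses $C$ fail each of their five tests with probability at most $1/32$. For such a clause, at least $(1-\frac48-\frac1{32})q>3m$ values of $\alpha$ satisfy (2) and index good rows of all four objects. Hence
$$X\,Q_C(X,0)=\prod_{i=1}^3(Q_{x_i}(X,0)-b_i)$$
holds identically, and so $Q_{x_i}(0,0)=b_i$ for some $i$.

Assign $x=Q_x(0,0)$ whenever this is defined and Boolean, and $x=0$ otherwise. This satisfies more than a $1-\gamma_0$ fraction of the clauses, so $\varphi$ is satisfiable. □

## 5. From Unique Games to Slates

Let $G$ be a unique game with sides $U,V$ and labels $[R]$. The construction has two parameters, $L$ and $\eta$. Identify $\mathbb Z_L$ with $\{0,\dots,L-1\}$, and let $H=\sum_{i=1}^{L-1}1/i$.

The items are the pairs $(v,z)\in V\times\mathbb Z_L^R$. Under a labeling $\lambda$, the *utility* of $(v,z)$ is $z_{\lambda(v)}$. It depends on a single label.

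For $u\in U$ and $c\in\mathbb Z_L^R$, define two distributions $\nu^+_{u,c}$ and $\nu^-_{u,c}$ on items as follows.

1. Draw a constraint $(u,v,\sigma)$ conditioned on its left endpoint being $u$.
2. Draw $\Delta\in\mathbb Z_L^R$ with independent coordinates, where $\Pr[\Delta_r=i]=1/(iH)$ for $1\le i<L$. Set $y=c\pm\Delta$, according to the sign.
3. Resample each coordinate of $y$ independently with probability $\eta$.
4. Return $(v,\sigma y)$, where $(\sigma y)_{\sigma(r)}=y_r$.

The *$j$-test* draws the left endpoint $u$ of a random constraint and a uniform $c$. It then independently draws $a_1\sim\nu^+_{u,c}$ and $a_2,\dots,a_j\sim\nu^-_{u,c}$. For a profile $P$, let
$$W_j(P)=\mathbb E\big[P_{\{a_1,\dots,a_j\}}(a_1)\big],$$
where an outcome with repeated items contributes $0$. We use the same notation for RUMs and single permutations. For every RUM $D$,
$$W_j(D)=\mathbb E_{\pi\sim D}W_j(\pi),\qquad|W_j(P)-W_j(D)|\le\mathrm{err}_j(P,D).\tag{3}$$
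For fixed $j,L,R$ and rational $\eta$, the quantity $W_j(P)$ can be computed exactly in polynomial time.

**Lemma 7.** *For every $k\ge2$ and rational $\kappa\in(0,1)$ there are $L$, a rational $\eta$, and $s>0$ such that the following hold for every unique game $G$ and all $2\le j\le k$.*

*(a) If $\mathrm{val}(G,\lambda)\ge1-\kappa/k$, then with probability at least $1-2\kappa$ the items of the $j$-test are distinct and $a_1$ has strictly larger utility than the others.*

*(b) If $\mathrm{val}(G)\le s$, then $W_j(\pi)\le1/j+\kappa$ for every permutation $\pi$.*

*Proof.* Set $\eta=\kappa/(2k)$. Choose $\mu\in(0,1)$ with $k\mu^{\eta/2}\le\kappa/4$, and set $\zeta=\kappa\mu/(12k)$. Choose $L\ge2/\mu$ so large that
$$\frac{2k^2}{H}\le\frac\kappa2,\qquad\frac{15}{\mu\eta H}\le\frac\kappa4 .$$
Take $K$ and $\tau$ from Theorem 5. Finally, set $M=65\cdot64K/\tau^4$ and $s=\kappa\tau/(8M)$.

*(a)* Let $r=\lambda(u)$, and consider one item of the test. Its constraint is violated with probability at most $\kappa/k$. Coordinate $r$ is resampled with probability $\eta$. The operation $c_r\pm\Delta_r$ wraps around modulo $L$ with probability $\mathbb E[\Delta_r]/L\le1/H$. If none of these events occurs for any item, then $a_1$ has utility above $c_r$ and all other items have utility below $c_r$.

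Every atom of $\nu^\pm_{u,c}$ has mass at most $1/H$, so two items coincide with probability at most $1/H$. The total failure probability is at most $k(\kappa/k+\eta+1/H)+k^2/H\le2\kappa$.

*(b)* Fix $\pi$. For each $u$, let $\nu_u$ be the law of $(v,z)$, where $v$ is drawn as in step 1 and $z$ is uniform. Its atoms have mass at most $1/L\le\mu/2$. Greedily cut $\pi$ into consecutive intervals of $\nu_u$-mass at most $\mu$. All but the last have mass above $\mu/2$, so the resulting partition $\mathcal B_u$ has at most $3/\mu$ parts.

For $B\in\mathcal B_u$, define
$$f_{v,B}(z)=\mathbf 1[(v,z)\in B],\qquad g_{u,B}(y)=\mathbb E_{(v,\sigma)\mid u}\,f_{v,B}(\sigma y).$$
Let $(A^\pm g)(c)=\mathbb E\,g(c\pm\Delta)$. Then
$$\mathbb E g_{u,B}=\nu_u(B),\qquad\nu^\pm_{u,c}(B)=(A^\pm N_\eta g_{u,B})(c).$$

*Step 1: the intervals barely distinguish the two signs.* We use the bound $|\sum_{i=1}^{L-1}\sin(i\theta)/i|\le5$, valid for every real $\theta$. To see it, reduce by symmetry to $\theta>0$ at most half a period. The terms with $i\le1/\theta$ contribute at most $1$. By Abel summation, the remaining terms contribute at most $\theta/\sin(\theta/2)<4$ in absolute value.

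Each one-coordinate eigenvalue of $A^+$ therefore differs from its complex conjugate by at most $10/H$. That conjugate is the corresponding eigenvalue of $A^-$. On a character with $w$ nonzero coordinates, $(A^+-A^-)N_\eta$ thus has an eigenvalue of modulus at most $10w(1-\eta)^w/H\le10/(\eta H)$. Since $\|g_{u,B}\|_2\le1$,
$$\mathbb E_c\ \frac12\sum_{B\in\mathcal B_u}\big|\nu^+_{u,c}(B)-\nu^-_{u,c}(B)\big|\le\frac{15}{\mu\eta H}\le\frac\kappa4 .\tag{4}$$

*Step 2: few vertices have an influential coordinate.* Call $u$ *exceptional* if $|g_{u,B}|_r>\tau$ for some $B\in\mathcal B_u$ and some $r$. Let $p$ be the probability that $u$ is exceptional. We bound $p$ by constructing a labeling of $G$.

For each $v$, consider the indicator functions, on $\mathbb Z_L^R$, of the initial segments of $\pi$ restricted to the items $(v,\cdot)$. Group these functions $f$ by the value of $\lfloor64\,\mathbb Ef/\tau^2\rfloor$, and keep one representative per group. There are at most $65/\tau^2$ representatives. The segments are nested, so each indicator is within $L_2$-distance $\tau/8$ of its representative. Let $\Lambda_v$ be the set of coordinates at which some representative has seminorm at least $\tau/8$. Then $|\Lambda_v|\le M$.

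Label each exceptional $u$ with a coordinate $r$ as above. By the triangle inequality, $\mathbb E_{(v,\sigma)\mid u}|f_{v,B}|_{\sigma(r)}>\tau$. Hence $|f_{v,B}|_{\sigma(r)}\ge\tau/2$ with probability at least $\tau/2$ over the constraint. The function $f_{v,B}$ is a difference of two initial-segment indicators. When the last inequality holds, one of the two has seminorm at least $\tau/4$ at $\sigma(r)$, and so $\sigma(r)\in\Lambda_v$.

Label each $v$ by a uniform element of $\Lambda_v$, and label all remaining vertices arbitrarily. The expected value is at least $p\tau/(2M)$. Since $\mathrm{val}(G)\le s$, we get $p\le\kappa/4$.

*Step 3: the remaining vertices.* Suppose that $u$ is not exceptional. The operator $A^-$ is a contraction, so Theorem 5 gives
$$\mathbb E_c\sum_B\nu^-_{u,c}(B)^2\le\sum_B\big(\nu_u(B)^{1+\eta/2}+\zeta\big)\le\mu^{\eta/2}+\frac{3\zeta}\mu\le\frac\kappa{2k}.\tag{5}$$

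If $a_1$ wins, then no other test item lies in a higher interval. Were all $j$ items drawn from $\nu^-_{u,c}$, symmetry would bound the probability of the latter event by $1/j+(j-1)\sum_B\nu^-_{u,c}(B)^2$. The second term accounts for $a_1$ sharing its interval. Drawing $a_1$ from $\nu^+_{u,c}$ instead adds at most the total variation distance averaged in (4). By (4), (5) and Step 2,
$$W_j(\pi)\le\frac1j+\frac\kappa2+\frac\kappa4+p\le\frac1j+\kappa .\qquad\square$$

## 6. Hardness of Uniform Error

We can now prove the main result.

**Theorem 8.** *For every $k\ge2$ and $\delta>0$ there is a deterministic polynomial-time map from 3-CNF formulas $\varphi$ to $k$-profiles $P$ such that:*

*(a) if $\varphi$ is satisfiable, some RUM represents $P$ exactly;*

*(b) if $\varphi$ is unsatisfiable, every RUM $D$ has $\mathrm{err}_j(P,D)\ge1-1/j-\delta$ for every $2\le j\le k$.*

*In particular, it is NP-hard to distinguish tournament matrices with $\epsilon_\infty(P)=0$ from those with $\epsilon_\infty(P)\ge1/2-\delta$.*

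*Proof.* We may assume that $\delta<1$ is rational. We first fix one profile $P^\circ$ with the property in (b). On $n_0$ items, give each slate a deterministic winner, chosen uniformly and independently. By Hoeffding's inequality, a given permutation picks that winner on more than a $1/j+\delta$ fraction of the $j$-slates with probability at most $\exp(-2\delta^2\binom{n_0}j)$. For large $n_0$, a union bound over permutations and over $j$ gives a choice of winners for which this never happens. By averaging, this choice satisfies (b).

Set $\kappa=\delta/3$, and take $L,\eta,s$ from Lemma 7. Take $\ell$ from Corollary 4, with arity $4$, the constant $\gamma$ of Lemma 6, $\varepsilon=\kappa/k$, and this $s$. Then set $d=k\ell$. This order of choices is legitimate because $\gamma$ does not depend on $d$ and $\ell$ does not depend on the alphabet.

Given $\varphi$, compute $I$ and the distributions $\omega_T$ by Lemma 6. Compute a unique game $G$ and a map $\Phi$ by Corollary 4, and form the items of Section 5.

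Let $S$ be a slate of size at most $k$. The utilities of its items under $\Phi(x)$ depend on $x$ only through a known set $T(S)$ of at most $d$ variables. Define $P_S$ by drawing these variables from $\omega_{T(S)}$ and selecting uniformly among the items of $S$ of largest utility. The profile $P$ can be computed exactly in polynomial time. Output $P$ if
$$W_j(P)\ge1-2\kappa\qquad\text{for all }2\le j\le k,\tag{6}$$
and output $P^\circ$ otherwise.

Suppose that $\varphi$ is satisfiable. Draw $x$ as in Lemma 6(a), and sort all items by their utility under $\Phi(x)$, breaking ties uniformly. This RUM represents $P$. Since $\Phi(x)$ always has value at least $1-\kappa/k$, Lemma 7(a) gives (6). Hence the output is $P$.

Suppose that $\varphi$ is unsatisfiable, so that $\mathrm{val}(G)\le s$. If the output is $P^\circ$, we are done. Otherwise, (3), (6) and Lemma 7(b) show that every RUM $D$ satisfies
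$$\mathrm{err}_j(P,D)\ge(1-2\kappa)-(1/j+\kappa)=1-1/j-\delta.\qquad\square$$

The entries of $P$ have denominators bounded in terms of $k$ and $\delta$, so the hardness does not rely on numerical precision.

**Corollary 9.** *Fix $\delta>0$.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm maps every matrix with $\epsilon_\infty(P)=0$ to a weighted list of permutations with uniform error at most $1/2-\delta$.*

*(b) Let $\mathcal C$ be a set of rational tournament matrices that contains all those represented by RUMs, and suppose that non-membership in $\mathcal C$ has polynomial-time verifiable certificates. Unless $\mathrm{NP}=\mathrm{coNP}$, some $P\in\mathcal C$ has $\epsilon_\infty(P)\ge1/2-\delta$.*

*Proof.* For (a), apply Theorem 8 with $\delta/2$. Running the algorithm for its time bound and checking its output would decide satisfiability. If (b) failed, a formula would be unsatisfiable exactly when its matrix lies outside $\mathcal C$. This would put unsatisfiability in NP. □

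## 7. Learning from Arbitrary Slates

Now let a learner adaptively submit slates of any size, receiving each time an independent winner drawn from an unknown RUM $D$. The learner must output a RUM, as a weighted list of permutations or as a circuit that samples one. For fixed $j$, polynomially many queries estimate all $j$-slate probabilities accurately. Thus the obstacle below is purely computational.

To answer queries on large slates we use a PCP that hides more symbols.

**Theorem 10 (Gur et al., 2024, Theorem 2).** *3SAT has a binary PCP with perfect completeness and soundness $1/2$, whose non-adaptive verifier uses logarithmic randomness and reads $O(1)$ bits, with the following property. For satisfiable $\varphi$, a randomized polynomial-time simulator samples the joint law of any $|\varphi|$ bits of the honest random proof.*

**Theorem 11.** *Fix $j\ge2$ and $\delta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no learner running in time polynomial in $n$ outputs, for every RUM $D$ and with probability at least $2/3$, a RUM $D'$ with $\mathrm{err}_j(D,D')\le1-1/j-\delta$.*

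*Proof.* Assume that $\delta<1$ is rational, and apply Lemma 7 with $k=j$ and $\kappa=\delta/5$. View the verifier of Theorem 10 as a constraint system. Apply Corollary 4 to it with $\varepsilon=\kappa/j$, obtaining $G$ and an $\ell$-local map $\Phi$.

For satisfiable $\varphi$, define $D$ as follows. Draw an honest proof $x$ and compute the utilities under $\Phi(x)$. Independently *promote* each item with probability $\kappa/j$, raising its utility to $L$. Sort by utility, breaking ties uniformly. Lemma 7(a) gives $W_j(D)\ge1-3\kappa$.

We answer a query $S$ without knowing a satisfying assignment. First draw the promoted items of $S$. If there are any, return one of them uniformly. If there are none and $\ell|S|\le|\varphi|$, obtain the required proof bits from a fresh run of the simulator, and return a winner. Otherwise, abort. Each query aborts with probability at most $(1-\kappa/j)^{|\varphi|/\ell}$. Over polynomially many queries, the simulation is therefore within total variation distance $o(1)$ of the true interaction.

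Run the learner on this simulation, enforcing all time bounds. Draw $\pi$ from its output, and accept exactly when $W_j(\pi)>1/j+\kappa$. By Lemma 7(b), an unsatisfiable formula is never accepted. For a satisfiable formula, with probability at least $2/3-o(1)$ the output satisfies
$$W_j(D')\ge(1-3\kappa)-(1-1/j-\delta)=1/j+2\kappa .$$
In that case we accept with probability at least $\kappa$. Repetition puts 3SAT in RP. □

## 8. Exact Representation with Small Support

Almanza et al. (2022) asked about deciding whether a matrix is represented by a RUM with support size $k$. The case $k=2$ is easy. With unequal weights the entries identify both permutations, and with equal weights the problem is to recognize two-dimensional partial orders. The next result does not use the preceding sections.

**Theorem 12.** *For every fixed $k\ge4$, it is NP-complete to decide whether a tournament matrix is represented by a RUM supported on at most $k$ permutations.*

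*Proof.* For membership in NP, guess the permutations and solve a linear program for the weights. For hardness, we reduce from SAT in which each clause has two or three distinct variables, and each variable occurs twice positively and once negatively. This is NP-complete by the implication-cycle construction of Tovey (1984), after negating variables where needed.

*Blocks.* Each occurrence of a variable gets a *link*, which is an ordered pair of new items. Each two-literal clause also gets a dummy link. A permutation *reverses* the link $(a,b)$ if $b\prec a$. All orders below are written from lowest to highest.

The block of a variable consists of its positive links $(a,b)$ and $(a',b')$, its negative link $(c,d)$, and a new item $z$. It has two *layouts*, each a pair of orders:

| Layout | First order | Second order |
|---|---|---|
| true | $a'\ z\ a\ b\ c\ b'\ d$ | $a\ a'\ b'\ b\ c\ z\ d$ |
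| false | $a'\ z\ a\ b'\ b\ c\ d$ | $a\ a'\ b\ c\ b'\ z\ d$ |

The block of a clause consists of its three links $(a_i,b_i)$. For each ordering $(i,j,h)$ of $\{1,2,3\}$, it has the layout
$$a_j\ a_h\ a_i\ b_i\ b_h\ b_j\qquad\text{and}\qquad a_i\ a_h\ a_j\ b_j\ b_h\ b_i .$$
No layout reverses a link. For any two items $x,y$ of a block, the number of orders with $x\prec y$ is the same in all layouts of that block.

*The matrix.* Add an item $\bot$, and form ordered partitions $\Pi_1,\dots,\Pi_k$ of the items, each beginning with $\{\bot\}$. The partitions $\Pi_1,\Pi_2$ contain the variable blocks, and $\Pi_3,\Pi_4$ contain the clause blocks. All other parts are singletons.

List the parts of $\Pi_1$, then those of $\Pi_2$, and so on. Add a chain of *marker* items, and assign the listed parts to its successive gaps. A permutation has *type $t$* if the markers are in order and every other item lies in the gap of its part in $\Pi_t$.

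Take one permutation of each type, using fixed layouts for the variable blocks in types $1,2$ and for the clause blocks in types $3,4$. Start from the matrix of their uniform mixture. For every link, increase the probability of reversal by $1/k$, and decrease the complementary entry accordingly. Call the result $P$.

*Completeness.* Given a satisfying assignment, use the matching layout in each variable block. There, reverse each link of a true literal once, by a swap of adjacent items. Each clause has at most two links not yet reversed. Choose its layout so that these are among $i,j$, and reverse each once by an adjacent swap. The uniform mixture of the resulting $k$ permutations represents $P$.

*Soundness.* In any RUM representing $P$, the markers are always in order. Comparisons with the markers show that each other item $x$ lies in its gap for $\Pi_t$ with probability exactly $1/k$. Let $t(x)$ denote this random index. Since $\bot\prec x$ always holds for $x\ne\bot$, we have $t(\bot)\le t(x)$. The two have equal expectations, so they are equal. Hence every supported permutation has a type, and each type has probability $1/k$.

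A RUM with support at most $k$ is therefore uniform on permutations $\pi_1,\dots,\pi_k$, one of each type. Two items share both a variable block and a clause block only if they form a link. It follows that every non-link pair in a variable block has its layout count in $(\pi_1,\pi_2)$, and likewise for clause blocks in $(\pi_3,\pi_4)$. Moreover, every link is reversed exactly once among the permutations in which it lies inside a block.

In a clause block, both $\pi_3$ and $\pi_4$ have $a_i\prec b_j$ for $i\ne j$. Reversing two links in one permutation would give the cycle $b_i\prec a_i\prec b_j\prec a_j\prec b_i$. So some link of the clause is reversed in neither. This link is not a dummy, and it is reversed in $\pi_1$ or $\pi_2$.

Now write $\{\pi,\pi'\}=\{\pi_1,\pi_2\}$, and suppose that $\pi$ reverses the negative link of a variable. We apply the layout counts in turn.

- In $\pi$ we have $z\prec d\prec c$ and $b'\prec d\prec c$.
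- Hence $\pi'$ has $a\prec c\prec z$ and $b\prec c\prec b'$.
- Hence $\pi$ has $a'\prec z\prec a\prec b'\prec b$.
- Hence $\pi'$ has $a\prec a'\prec b\prec b'$.

So neither permutation reverses a positive link of this variable. Set a variable to false exactly when its negative link is reversed in $\pi_1$ or $\pi_2$. Every link reversed in $\pi_1$ or $\pi_2$ within a variable block then belongs to a true literal, so every clause is satisfied. □

## 9. Conclusions

The average error of the best RUM can be approximated to within any constant in polynomial time. For the uniform error, the guarantee of a uniformly random ranking cannot be improved by any constant, even on data that a RUM explains perfectly. Efficient algorithms that are accurate on every contest must therefore assume more than rational behavior. Two questions remain open: how quickly $\delta$ may decrease with $n$ in Theorem 8, and whether exact representation by three permutations can be decided in polynomial time.

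## References

Almanza, M., Chierichetti, F., Kumar, R., Panconesi, A., and Tomkins, A. RUMs from head-to-head contests. In *ICML*, 2022.

Arora, S. and Barak, B. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

Arora, S. and Safra, S. Probabilistic checking of proofs: A new characterization of NP. *JACM*, 45(1), 1998.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *JACM*, 45(3), 1998.

Bachmeier, G., Brandt, F., Geist, C., Harrenstein, P., Kardel, K., Peters, D., and Seedig, H. G. $k$-Majority digraphs and the hardness of voting with a constant number of voters. *JCSS*, 105, 2019.

Ben-Or, M., Goldwasser, S., and Wigderson, A. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, 1988.

Block, H. D. and Marschak, J. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 1960.

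Broadbent, A. and Grilo, A. B. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. arXiv:1911.07782, 2019.

Chang, H., Saito, K., and Zhu, M. Alternative computational formulations for testing discrete-choice random utility models: Half-space and network-flow formulations. arXiv:2611.19177, 2026.

Charikar, M., Makarychev, K., and Makarychev, Y. On the advantage over random for maximum acyclic subgraph. In *FOCS*, 2007.

Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., and Tomkins, A. Approximating a RUM from distributions on $k$-slates. In *AISTATS*, 2023.

Dinur, I. and Steurer, D. Analytical approach to parallel repetition. In *STOC*, 2014.

Dwork, C., Feige, U., Kilian, J., Naor, M., and Safra, S. Low communication 2-prover zero-knowledge proofs for NP. In *CRYPTO*, 1992.

Fishburn, P. C. Induced binary probabilities and the linear ordering polytope: A status report. *Mathematical Social Sciences*, 23, 1992.

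Gur, T., O'Connor, J., and Spooner, N. A zero-knowledge PCP theorem. arXiv:2411.07972, 2024.

Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., and Charikar, M. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SICOMP*, 40(3), 2011.

Håstad, J. Some optimal inapproximability results. *JACM*, 48(4), 2001.

Khot, S. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

Kilian, J., Petrank, E., and Tardos, G. Probabilistically checkable proofs with zero knowledge. In *STOC*, 1997.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171(1), 2010.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 23, 2026.

Polishchuk, A. and Spielman, D. A. Nearly-linear size holographic proofs. In *STOC*, 1994.

Rao, A. Parallel repetition in projection games and a concentration bound. *SICOMP*, 40(6), 2011.

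Tovey, C. A. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1), 1984.

Yannakakis, M. The complexity of the partial order dimension problem. *SIAM J. Algebraic and Discrete Methods*, 3(3), 1982.

# Supplementary Material

## A. Locality of the reductions in Theorem 3

The gaps in Theorem 3 are those proved in the cited works. Here we identify the map $\Phi$ for each reduction.

**Parallel repetition.** A vertex of the $\ell$-fold repeated game is an $\ell$-tuple of vertices, and $\Phi$ gives it the tuple of their labels. For a projection game of value at most $1-\gamma$, the repeated game has value $\exp(-\Omega(\gamma^2\ell))$, regardless of the alphabet.

**Håstad's reduction.** For its formulation on general projection games, see Arora & Barak (2009, Chapter 22). Each variable of the parity system is an entry of the folded long code of one vertex. Under $\Phi$, its value is a fixed Boolean function of that vertex's label. The soundness required of the game depends only on $\xi$.

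To make the three variables of each equation distinct, replace every variable by $t$ copies, and give the three positions of each equation uniformly random distinct copy indices. Copying an assignment preserves its value. The optimum increases by at most $3/t$, by comparison with independent copy indices.

**The Unique Games reduction.** We refer to Sections 1.4, 4 and 7 of OpenAI (2026). The reduction starts from a weighted system of parity equations on three distinct variables, and its soundness rests on the gap of that system. It fixes a tuple length $h$, a finite binary space $\mathcal V$, and a map $C$ from $\mathcal V$ to the labels. None of these depends on the instance.

In the first stage, a *table* is an affine map to $\mathcal V$ from the product of the solution planes of $h$ equations. Each vertex is represented by a key. The key records at most $h$ equations or variables, together with an affine map on their local assignments. The completeness labeling evaluates this map at the parity assignment and applies $C$. If a recorded equation is violated, we use a fixed label; this is harmless, because completeness counts only tuples whose equations all hold. Each label thus depends on at most $3h$ variables.

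The remaining stages round the weights, subdivide each edge into four, and apply a constant number of parallel repetitions. Rounding changes no label. A subdivision vertex is labeled by propagating the label of one endpoint of its edge. Repetition multiplies the locality by a constant.
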